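# The Limit of Strong Convergence for Fejér-monotone Methods: Convex Polynomials versus a Second-order Cone

Claude

*Autonomous unpublished manuscript*

**Summary.** *We consider a solvable system of finitely many convex inequalities in a real Hilbert space. It is treated by the subgradient method with Polyak's step for the largest violation, or by projections onto the remotest set. The relaxation parameters satisfy $0\le\lambda_k\le\bar\lambda<2$ and $\sum_k\lambda_k=\infty$. If the inequalities are given by continuous convex polynomials, both methods converge strongly to a solution, without any compactness, Slater or regularity condition. Explicit examples show that this fails for both methods as soon as one second-order cone constraint is admitted. In particular, alternating projections between a closed subspace and a second-order cone lying in another subspace can converge weakly but not strongly.*

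**Mathematics Subject Classification:** 65J15, 47J25, 90C25

## 1 Introduction

Schott [17] derives the strong convergence of many Fejér-monotone methods from a hypothesis called zero-normality: small residuals must force a small distance to the solution set $M$. For systems

$$f_i(x)\le 0\qquad(i=1,\dots,m)\tag{1.1}$$

in a Hilbert space $H$, he verifies it for Polyak's subgradient method [15] under a precompactness assumption [17: Corollary 8.8, Remark 8.9.2]. For projections onto the remotest set he needs one of four conditions from [9]: an interior point condition, halfspaces, uniform convexity or finite dimension [17: Corollary 7.7]. We ask how far these assumptions can be dropped when only the algebraic form of the constraints is prescribed.

Some restriction is necessary, since Hundal [11] found a cone and a hyperplane for which alternating projections converge only weakly (see also [2], [3]). As far as we know, the cones in the known examples are constructed as convex hulls and are not given by finitely many algebraic inequalities.

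The positive results known to us are mainly of two kinds. Some rest on regularity [1], [9], which holds for convex polynomials in finite dimension even with a Hölder estimate [5]. Others concern subspaces [10], [16], or sets with a common centre of symmetry and variants of this property [4], [7]. Systems of convex quadratic inequalities in general have neither property.

Our results are illustrated by two systems in $\ell^2$. Let $S$ be the right shift, $B=\operatorname{diag}(2^{-i})$ and $c=(8i^{-3/2})_{i\ge1}$. Both

$$\|x-Sx\|^2\le(c,x),\qquad \|Bx\|^2\le0\tag{1.2}$$

and

$$\|x-Sx\|\le(c,x),\qquad \|Bx\|^2\le0\tag{1.3}$$

have the single solution $0$. For relaxation parameters as in the summary, the subgradient method converges strongly for (1.2) from every starting point. For (1.3) and a suitable starting point, its iterates keep the distance $1/2$ from the solution.

The first statement extends to every solvable finite system of continuous convex polynomials (Theorem 4.3). It also holds for projection methods with remotest set control, and with almost cyclic control if the parameters stay away from $0$ and $2$ (Theorem 5.2). The counterexamples are given in Theorem 7.2. Compared with [17], we work on the whole space, insert no further Fejér-monotone mapping between the steps, and require $\sup_k\lambda_k<2$.

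Testing a step at a reflected point is an idea from Bruck [6] and Jones [12]. Estimates of the type (4.3) below are known for certain products of projections onto subspaces [13], [16]. Without symmetry the reflected point is infeasible. We bound its violation by the slack at a midpoint, and control the slacks of several constraints by a combinatorial lemma. The counterexample uses the mechanism of Genel and Lindenstrauss [8] and Hundal [11], namely many small rotations with square-summable angles. The new point is that the sections of one second-order cone produce these rotations.

## 2 Reflection-bounded functionals

Let $H$ be a real Hilbert space with scalar product $(\cdot,\cdot)$, and let $\rho(x,M)$ be the distance from $x$ to $M$. All functionals $f_i:H\to\mathbb R$ in (1.1) are convex and bounded on bounded sets. Hence they are Lipschitz continuous and have bounded subgradients on bounded sets. We write $f^+=\max(f,0)$.

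**Definition 2.1.** Let $f$ be such a functional and $f(z)\le0$. Then $f$ is called *reflection-bounded at $z$* iff for every $R>0$ there is a constant $\kappa\ge1$ with

$$f(2z-x)\le\kappa\max_{y\in[z,x]}|f(y)|\qquad\text{for }\|x-z\|\le R.\tag{2.1}$$

**Examples 2.2.**

1. If $f(2z-x)=f(x)$ for all $x$, then (2.1) holds with $\kappa=1$. This covers the distance to a closed convex set which is symmetric about $z$.

2. Let $f$ be a convex *continuous polynomial* of degree at most $d$, that is, a sum of bounded $j$-linear forms, $0\le j\le d$, evaluated on the diagonal. By Chebyshev's inequality, a real polynomial $\varphi$ of degree at most $d$ satisfies
$$\max_{[-1,0]}|\varphi|\le T_d(3)\max_{[0,1]}|\varphi|,$$
where $T_d$ is the Chebyshev polynomial. Taking $\varphi(t)=f(z+t(x-z))$ gives (2.1) with $\kappa=T_d(3)$, for all $R$ and all $z$ with $f(z)\le0$.

3. Let $f=N-\ell$, where $N(x)=\sqrt{1+\|Ax+a\|^2}$, the operator $A$ is bounded and linear, and $\ell$ is continuous and affine (*hyperboloid*). Then $f$ is reflection-bounded at every $z$ with $f(z)\le 0$.

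   Indeed, let $\Lambda\ge1$ bound $N$ and $|f|$ on the ball in (2.1), and put $\sigma=\max_{[z,x]}|f|$. The quadratic polynomial $P=N^2-\ell^2=f\,(2N-f)$ satisfies $|P|\le3\Lambda\sigma$ on $[z,x]$. As $T_2(3)=17$, we get $|P|\le51\Lambda\sigma$ on $[2z-x,z]$. Moreover $P\ge f$ wherever $0\le f\le1$. If $51\Lambda\sigma<1$, then $f$ cannot reach the value $1$ on this segment, so $f(2z-x)\le51\Lambda\sigma$. Otherwise $f(2z-x)\le\Lambda\le51\Lambda^2\sigma$.

**Lemma 2.3.** *Let $f(0)\le0$ and $s(y)=\frac12f^+(y)-f(y/2)$. Then $s(y)\ge0$ and*

$$\max_{[0,y]}|f|\le2s(y)+f^+(y).$$

**Proof.** For $0\le t\le1$, convexity gives $f(ty)\le tf^+(y)$. In particular $s(y)\ge0$. It also gives $f(ty)\ge2f(y/2)-f((1-t)y)\ge-2s(y)$. ■

## 3 A dimension-free estimate for iterative sequences

Let points $y_0,\dots,y_N\in H$ and nonnegative numbers $a_i(j)$, $s_i(j)$, $w(j)$ be given, where $1\le i\le m$ and $1\le j\le N$. We put

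$$D(k,l)=\|y_k-y_l\|,\qquad A_i(k,l)=\sum_{k<j\le l}a_i(j),\qquad W(k,l)=\sum_{k<j\le l}w(j),$$

$$h(k,l)=\sum_{i=1}^mA_i(k,l)\,s_i(l).$$

**Lemma 3.1.** *Let $\Gamma\ge1$, and suppose that for all $0\le k<l\le N$*

- (H1) $D(l-1,l)^2\le w(l)$,
- (H2) $D(k,l)^2\le\Gamma h(k,l)+W(k,l)$,
- (H3) $h(k,l)\le\Gamma D(k,l)^2+W(k,l)$.

*Then $D(0,N)^2\le C\,W(0,N)$, where $C$ depends only on $m$ and $\Gamma$.*

**Proof.** We use induction on $m$. For $m=0$ the assertion is (H2). Let $m\ge1$, and let $C'$ be the constant for $m-1$. We repeatedly use the inequality $(\sqrt{c_1W_1}+\sqrt{c_2W_2})^2\le(c_1+c_2)(W_1+W_2)$.

*Step 1: removing an index.* Suppose that $s_i\le\bar s$ on $(k,l]$. Then the hypotheses hold on $[k,l]$ without the index $i$ if $w$ is replaced by $w+\Gamma\bar s\,a_i$. Hence

$$D(k,l)^2\le C'\big(W(k,l)+\Gamma\bar s\,A_i(k,l)\big).\tag{3.1}$$

*Step 2: intervals on which some index is always large.* Put $\Lambda=32\Gamma^2m$. For $p<q$ let $\bar s_i=\max_{p<l\le q}s_i(l)$, and call $i$ *large at $l$* if $s_i(l)\ge\bar s_i/\Lambda$. Assume that at each $l\in(p,q]$ some index is large.

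We claim that there are constants $C_r$, depending only on $r,m,\Gamma$, with the following property. If $p\le k\le l\le q$ and at most $r$ indices are large somewhere in $(k,l]$, then $D(k,l)^2\le C_rW(k,l)$.

For $r=0$ we have $k=l$, so we can take $C_0=0$. Let $r\ge1$ and $k<l$. Choose an index $i$ which is large somewhere in $(k,l]$. Let $t_1<\dots<t_u$ be all points of $(k,l]$ where it is large, and put $t_0=k$. The claim for $r-1$ applies to $[t_{v-1},t_v-1]$. Together with (H1) it gives

$$D(t_{v-1},t_v)^2\le(C_{r-1}+1)\,W(t_{v-1},t_v).$$

Since $i$ is large at $t_v$, condition (H3) yields

$$\bar s_iA_i(t_{v-1},t_v)\le\Lambda h(t_{v-1},t_v)\le\beta_rW(t_{v-1},t_v),\qquad\beta_r=\Lambda\big(\Gamma(C_{r-1}+1)+1\big).$$

Summing over $v$ and using (3.1), we get $D(k,t_u)^2\le C'(1+\Gamma\beta_r)W(k,t_u)$. The claim for $r-1$ also applies to $[t_u,l]$. So we can take $C_r=C'(1+\Gamma\beta_r)+C_{r-1}$. In particular $D(p,q)^2\le C_mW(p,q)$.

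*Step 3: finding such an interval.* Let $L=D(0,N)$, $W=W(0,N)$ and $\theta=1/(32\Gamma)$. We may assume $W<\theta^2L^2$, since otherwise $L^2\le\theta^{-2}W$. By (H1), consecutive points then have distance at most $\theta L$.

Let $p$ be the first index with $D(0,p)\ge L/3$. Since $D(p,N)\ge(2/3-\theta)L$, there is a first index $q>p$ with $D(p,q)\ge\theta L$. For $p<l\le q$ we have

$$D(p,l)\le2\theta L,\qquad L/4\le D(0,l)\le L/2.$$

Consider the sum $\sum_iA_i(0,p)s_i(l)=h(0,l)-h(p,l)$. By (H3) it is at most $\Gamma L^2$. By (H2) and (H3) it is at least

$$\frac{L^2/16-W}{\Gamma}-4\Gamma\theta^2L^2-W\ \ge\ \frac{L^2}{16\Gamma}-6\Gamma\theta^2L^2\ \ge\ \frac{L^2}{32\Gamma}.$$

Thus $A_i(0,p)\bar s_i\le\Gamma L^2$ for all $i$, and for each $l\in(p,q]$ some $i$ satisfies $A_i(0,p)s_i(l)\ge L^2/(32\Gamma m)$. This index is large at $l$. Step 2 now gives $\theta^2L^2\le D(p,q)^2\le C_mW$. ■

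We return to the system (1.1) and put

$$b(x)=\max_if_i^+(x),\qquad M=\{x:b(x)=0\}.$$

For a sequence $(x_k)$ we write $\Delta_k=x_k-x_{k+1}$. We study sequences admitting multipliers $\mu_{ki}\ge0$ with

$$(\Delta_k,y-x_k)\le\sum_i\mu_{ki}f_i(y)\qquad\text{for all }y\in H.\tag{3.2}$$

For a fixed $z\in M$ let

$$\mu_k=\sum_i\mu_{ki},\qquad\omega_k=(\Delta_k,x_k-z)+\|\Delta_k\|^2+\mu_kb(x_k).\tag{3.3}$$

All three terms of $\omega_k$ are nonnegative, the first one by (3.2) with $y=z$.

**Theorem 3.2.** *Let $z\in M$, let all $f_i$ satisfy (2.1) with constants $R$ and $\kappa$, and let $(x_k)$ satisfy (3.2) and $\|x_k-z\|\le R$. Then*

$$\|x_n-x_l\|^2\le C\sum_{n\le k<l}\omega_k\qquad\text{for all }n\le l,$$

*where $C$ depends only on $m$ and $\kappa$.*

**Proof.** We may assume $z=0$ and $n=0$. Call $r\le l$ a *record* if $b(x_r)\le b(x_k)$ for all $k\le r$. Let $0=r_0<\dots<r_N$ be the records.

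Let $r$ be a record, and let $r'$ be the next record, or $r'=l$ if there is none. For $r\le k<r'$ we have $b(x_r)\le b(x_k)$. So (3.2) with $y=x_r$ gives

$$\|x_{k+1}-x_r\|^2-\|x_k-x_r\|^2=2(\Delta_k,x_r-x_k)+\|\Delta_k\|^2\le2\omega_k.$$

Consequently

$$\|x_{r'}-x_r\|^2\le2\sum_{r\le k<r'}\omega_k.\tag{3.4}$$

Now let $r<r'$ be any two records and $y=x_{r'}$. With sums over $r\le k<r'$ we put

$$\Omega=\sum_k\omega_k,\qquad e=-\sum_k(\Delta_k,y),\qquad h=\sum_k\sum_i\mu_{ki}\,s_i(y),$$

where $s_i(y)=\frac12f_i^+(y)-f_i(y/2)$. We have

$$\|x_r-y\|^2=\|x_r\|^2-\|y\|^2+2e,\qquad\|x_k\|^2-\|x_{k+1}\|^2=2(\Delta_k,x_k)-\|\Delta_k\|^2.$$

Hence $\big|\,\|x_r-y\|^2-2e\,\big|\le2\Omega$. Note also that $b(y)\le b(x_k)$ for all $k$ in the sums.

By (2.1) and Lemma 2.3 we have $f_i(-y)\le\kappa(2s_i(y)+b(y))$. Inserting $-y$ into (3.2) and summing gives $e\le2\kappa h+\kappa\Omega$. Therefore

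$$\|x_r-y\|^2\le4\kappa h+4\kappa\Omega.\tag{3.5}$$

Further, $f_i(y/2)\le\frac12b(y)-s_i(y)$. Inserting $y/2$ into (3.2) and summing gives $h\le e/2+\Omega$. Therefore

$$h\le\tfrac14\|x_r-y\|^2+\tfrac32\Omega.\tag{3.6}$$

By (3.4)–(3.6), Lemma 3.1 applies with $\Gamma=4\kappa$ and

$$y_j=x_{r_j},\quad s_i(j)=s_i(y_j),\quad a_i(j)=\sum_{r_{j-1}\le k<r_j}\mu_{ki},\quad w(j)=4\kappa\sum_{r_{j-1}\le k<r_j}\omega_k.$$

It estimates $\|x_0-x_{r_N}\|$, while (3.4) estimates $\|x_{r_N}-x_l\|$. ■

## 4 Iterative methods with subgradients and relaxation

Let $M\ne\emptyset$, $0<\tau\le1$ and $0\le\lambda_k\le\bar\lambda<2$.

**Method 4.1:** Start with $x_0\in H$. If $b(x_k)=0$, put $x_{k+1}=x_k$. Otherwise choose subgradients $v_{ki}\in\partial f_i(x_k)$ and weights $\pi_{ki}\ge0$ with $\sum_i\pi_{ki}=1$ and

$$\sigma_k:=\sum_i\pi_{ki}f_i(x_k)\ge\tau\,b(x_k).$$

Then put

$$v_k=\sum_i\pi_{ki}v_{ki},\qquad x_{k+1}=x_k-\lambda_k\frac{\sigma_k}{\|v_k\|^2}\,v_k.$$

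The step is well defined because $(v_k,x_k-z)\ge\sigma_k>0$ for $z\in M$. For $\tau=1$ this is the subgradient method for $b$.

The method also contains the subgradient method for $p(f_1^+,\dots,f_m^+)$ with a monotone norm $p$, as in [17: Remark 8.9.2]. Indeed, by the chain rule its subgradients have the form $\sum_i\gamma_iv_{ki}$ with $0\le\gamma_i\le p(e_i)$, and $\sum_i\gamma_if_i(x_k)$ is the value of this functional. So we can take $\tau=\min_ip(e_i)/\sum_ip(e_i)$, where the $e_i$ are the unit vectors of $\mathbb R^m$.

We put $\mu_k=\lambda_k\sigma_k/\|v_k\|^2$ and $\mu_{ki}=\mu_k\pi_{ki}$. If $b(x_k)=0$, these numbers and $\sigma_k$ are set equal to zero.

**Lemma 4.2.** *Method 4.1 satisfies (3.2) and has the following properties:*

a) *$\|x_{k+1}-y\|\le\|x_k-y\|$ whenever $b(y)\le\tau(1-\bar\lambda/2)\,b(x_k)$.*

b) *For every $z\in M$,*
$$\omega_k\le\frac{3+1/\tau}{2-\bar\lambda}\big(\|x_k-z\|^2-\|x_{k+1}-z\|^2\big).$$

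c) *$\sum_k\lambda_kb(x_k)^2<\infty$.*

**Proof.** The subgradient inequalities and the choice of the step give

$$(\Delta_k,y-x_k)\le\sum_i\mu_{ki}f_i(y)-\mu_k\sigma_k,\qquad\|\Delta_k\|^2=\lambda_k\mu_k\sigma_k.\tag{4.1}$$

This implies (3.2) and

$$\|x_{k+1}-y\|^2-\|x_k-y\|^2\le\mu_k\big(2b(y)-(2-\lambda_k)\sigma_k\big),$$

which proves a). For $\ell_k=(\Delta_k,x_k-z)$, (4.1) yields $\ell_k\ge\mu_k\sigma_k$. Hence

$$\omega_k\le(3+1/\tau)\,\ell_k,\qquad\|x_k-z\|^2-\|x_{k+1}-z\|^2\ge(2-\bar\lambda)\,\ell_k.\tag{4.2}$$

This proves b). It also shows $\sum_k\mu_k\sigma_k<\infty$. Since $(x_k)$ and therefore $(v_k)$ are bounded, c) follows. ■

**Theorem 4.3.** *Let the following assumptions hold for Method 4.1:*

- (A1) *all $f_i$ are reflection-bounded at a common point $z\in M$,*
- (A2) *$0\le\lambda_k\le\bar\lambda<2$ and $\sum_k\lambda_k=\infty$.*

*Then $(x_k)$ converges strongly to an element of $M$, and there is $\alpha>0$ with*

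$$\|x_n-z\|^2-\|x_l-z\|^2\ge\alpha\,\|x_n-x_l\|^2\qquad\text{for all }n\le l.\tag{4.3}$$

*If the $f_i$ are convex continuous polynomials of degree at most $d$ and $M\neq\emptyset$, then (A1) holds for every $z\in M$, and $\alpha$ depends only on $m$, $d$, $\tau$ and $\bar\lambda$.*

**Proof.** By Lemma 4.2a), Theorem 3.2 applies with any $R\ge\|x_0-z\|$. Together with Lemma 4.2b) it gives (4.3). The sequence $\|x_k-z\|$ converges, so $(x_k)$ is a Cauchy sequence. Lemma 4.2c) and (A2) give $\liminf_kb(x_k)=0$. Thus the limit lies in $M$. The last assertion follows from Example 2.2.2. ■

**Remark 4.4.** For a single step, (4.3) is the strong Fejér-monotonicity of [17: Definition 4.1]. For polynomial systems, any number of consecutive steps therefore has this property with one constant. The constant is independent of the space, the coefficients and the starting point.

## 5 Iterative methods with projections

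Let $M_1,\dots,M_m$ be closed convex sets with metric projectors $P_i$. In this section $M=\bigcap_iM_i$.

**Method 5.1:** $x_0\in H$, $\quad x_{k+1}=x_k-\lambda_kt_k$, $\quad t_k=x_k-P_{i(k)}x_k$.

We speak of *remotest set control* if $\|t_k\|=\max_i\rho(x_k,M_i)$ for all $k$. We speak of *almost cyclic control* if, for some $T$, every index occurs among any $T$ consecutive values $i(k)$.

**Theorem 5.2.** *Let $M_i=\{x\in V_i:f_i(x)\le0\}$ with closed affine subspaces $V_i$. Let all $f_i$ be reflection-bounded at a common point $z\in M$. Suppose that one of the following conditions holds:*

- (B1) *remotest set control, $0\le\lambda_k\le\bar\lambda<2$ and $\sum_k\lambda_k=\infty$,*
- (B2) *almost cyclic control and $0<\underline\lambda\le\lambda_k\le\bar\lambda<2$.*

*Then Method 5.1 converges strongly to an element of $M$. In particular, this holds if the $f_i$ are convex continuous polynomials and $M\ne\emptyset$.*

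**Proof.** The projection inequality gives $\ell_k:=(\Delta_k,x_k-z)\ge\lambda_k\|t_k\|^2$. Hence $\|\Delta_k\|^2\le\bar\lambda\ell_k$ and

$$\|x_k-z\|^2-\|x_{k+1}-z\|^2\ge(2-\bar\lambda)\ell_k.$$

So $(x_k)$ is bounded, and the series $\sum\ell_k$, $\sum\|\Delta_k\|^2$ and $\sum\lambda_k\|t_k\|^2$ converge.

We now build a finite system of functionals for which (3.2) holds with $\mu_k\le C_1\|\Delta_k\|$. Fix $i$. For a step with $i(k)=i$ write $p=P_ix_k$. Note that $(t_k,y-x_k)\le(t_k,y-p)$ for all $y$.

*Case 1: $f_i\ge0$ on $V_i$.* For $y\in M_i$ the functional $f_i$ vanishes on $[z,y]$, so (2.1) gives $2z-y\in M_i$. Thus $M_i$ is symmetric about $z$. We include $\rho(\cdot,M_i)$ in the system and use $(t_k,y-p)\le\|t_k\|\,\rho(y,M_i)$.

*Case 2: $f_i(y_i)<0$ for some $y_i\in V_i$.* We include $f_i$ and $\rho(\cdot,V_i)$. By the Lagrange multiplier rule under Slater's condition,

$$t_k=\nu v+u,\qquad\nu\ge0,\quad\nu f_i(p)=0,\quad v\in\partial f_i(p),\quad u\perp V_i-V_i.$$

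Hence

$$(t_k,y-p)\le\nu f_i(y)+\|u\|\,\rho(y,V_i)\qquad\text{for all }y\in H.$$

Taking $y=y_i$ shows $\nu|f_i(y_i)|\le\|t_k\|\,\|p-y_i\|$. Since $p$ and $v$ stay bounded, $\nu$ and $\|u\|$ are at most a constant times $\|t_k\|$.

Multiplying by $\lambda_k$ gives (3.2) in both cases. All functionals of the new system are reflection-bounded at $z$. By Lipschitz continuity, their largest violation at $x_k$ is at most $C_2\varrho_k$, where $\varrho_k=\max_i\rho(x_k,M_i)$.

Under (B1) we have $\|\Delta_k\|\varrho_k=\lambda_k\|t_k\|^2$. Under (B2) we have

$$\varrho_k\le\max(1,1/\underline\lambda)\sum_{j=k}^{k+T-1}\|\Delta_j\|.$$

In both cases $\sum_k\|\Delta_k\|\varrho_k<\infty$ and $\liminf_k\varrho_k=0$. Therefore $\sum_k\omega_k<\infty$. By Theorem 3.2 the sequence converges strongly, and its limit lies in $M$. ■

**Remark 5.3.** A condition on the control is indispensable. With arbitrary control, strong convergence can fail already for three closed subspaces [14].

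## 6 A second-order cone with slowly turning sections

We denote the coordinates of $x\in\ell^2$ by $x(i)$, $i\ge1$. With $S$, $B$ and $c$ from Section 1 we define, for $n\ge1$,

$$f(x)=\|x-Sx\|-(c,x),\qquad K=\{x:f(x)\le0\},$$

$$E_n=\{x:x(1)=\dots=x(n)=0\},\qquad K_n=K\cap E_n.$$

The functional $f$ is sublinear and has Lipschitz constant $2+\|c\|\le11$. Since $\sum_{i>n}i^{-3}\le1/(2n^2)$, we have

$$|(c,x)|\le\frac6n\,\|x\|\qquad\text{for }x\in E_n.\tag{6.1}$$

We shall use the tent vectors $u_n\in E_n$ given by

$$u_n(i)=(2n)^{-1/2}\max(n-|i-2n|,0).$$

They satisfy $\|u_n-Su_n\|=1$ and $\|u_n\|\le n$. Their coordinates are symmetric about $i=2n$ and have the sum $(2n)^{-1/2}n^2$. Jensen's inequality therefore gives

$$(c,u_n)\ge8(2n)^{-3/2}(2n)^{-1/2}n^2=2.$$

Thus $f(u_n)\le-1$.

**Lemma 6.1.** *The following estimates hold:*

a) $\rho(x,K_n)\le n\,f^+(x)$ *for* $x\in E_n$.

b) $\rho(x,K_n)\le13\,n\,2^n\max(f^+(x),\|Bx\|)$ *for* $x\in\ell^2$.

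c) $\rho(y,K_{n+r})\le78\,r\,\|y\|/n$ *for* $y\in K_n$ *and* $1\le r\le n$.

**Proof.** a) By sublinearity, $x+f^+(x)u_n\in K_n$.

b) Let $\varepsilon$ be the maximum on the right, and let $x'$ be the projection of $x$ onto $E_n$. Then $\|x-x'\|\le2^n\varepsilon$, so $f^+(x')\le12\cdot2^n\varepsilon$. Now apply a) to $x'$.

c) Let $y'=S^ry\in E_{n+r}$. As $S$ is an isometry and $y\in K_n$, (6.1) gives

$$\|y-y'\|\le r\|y-Sy\|\le r\,(c,y)\le6r\|y\|/n.$$

Moreover $y-y'\in E_n$, so

$$f(y')=f(y)+(c,y-y')\le6\|y-y'\|/n.$$

By a) we get $\rho(y',K_{n+r})\le12\|y-y'\|$. Hence $\rho(y,K_{n+r})\le13\|y-y'\|$. ■

Although $\bigcap_nK_n=\{0\}$, part c) says that each cone is at most an angle of order $1/n$ away from the next one. The squares of these angles are summable.

## 7 Iterative methods without strong convergence

The next lemma requires no knowledge of the individual steps of a method.

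**Lemma 7.1.** *Let $K_n$ be closed convex cones in a Hilbert space $H$ with property c) of Lemma 6.1. Let $\varepsilon:H\to[0,\infty)$ satisfy*

- (C1) $\varepsilon(y)\le2^{-n}\|y\|$ *for* $y\in K_n$,
- (C2) $\rho(x,K_n)\le40\,n\,2^n\varepsilon(x)$ *whenever* $\varepsilon(x)\le1$.

*For every $\vartheta>0$ there is a number $n_0$ with the following property. If $x_0\in K_n$ with $n\ge n_0$, $\|x_0\|=1$, and*

$$\varepsilon(y)\le\vartheta\,\varepsilon(x_k)\ \Longrightarrow\ \|x_{k+1}-y\|\le\|x_k-y\|\qquad(y\in H,\ k\ge0),\tag{7.1}$$

*then $\|x_k\|\ge1/2$ for all $k$.*

**Proof.** We put

$$\varepsilon_j=2^{-j^2-j},\qquad\eta_j=40j^22^{-j}+78(4j+4)/j^2.$$

Choose $J\ge5$ with $2^{-J-1}\le\vartheta$ and $\sum_{j\ge J}\eta_j^2\le1/8$, and let $n_0=J^2+J$. Taking $y=0$ in (7.1) shows that $\|x_k\|$ is nonincreasing.

For $j\ge J$ let $k_j$ be the first index with $\varepsilon(x_{k_j})\le\varepsilon_j$, or $k_j=\infty$ if there is none. These indices are nondecreasing in $j$, and $k_J=0$ by (C1).

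Suppose that $k_j<\infty$ and that $x=x_{k_j}$ satisfies $\|x\|\ge1/2$. Let $p$ be the projection of $x$ onto $K_{(j+2)^2}$. We apply (C2) with $n=j^2$. The projection of $x$ onto $K_{j^2}$ has norm at most $1$, so Lemma 6.1c) with $r=4j+4\le j^2$ yields $\|x-p\|\le\eta_j$. Since $p\perp x-p$, we obtain

$$\|x\|^2-\eta_j^2\le\|p\|^2\le\|x\|^2,\qquad\|x-2p\|=\|x\|.$$

For $k_j\le k<k_{j+1}$, condition (C1) gives

$$\varepsilon(2p)\le2\cdot2^{-(j+2)^2}=2^{-j-1}\varepsilon_{j+1}\le\vartheta\,\varepsilon(x_k).$$

By (7.1) we conclude that $\|x_k-2p\|\le\|x\|$ for all finite $k$ with $k_j\le k\le k_{j+1}$. For these $k$,

$$\|x_k\|\ge2\|p\|-\|x\|\ge\frac{2\|p\|^2}{\|x\|}-\|x\|\ge\|x\|-4\eta_j^2.$$

Induction on $j$ now gives $\|x_k\|\ge1-4\sum_{j\ge J}\eta_j^2\ge1/2$ for all finite $k\le\sup_jk_j$.

If $k^*=\sup_jk_j$ is finite, then $\varepsilon(x_{k^*})=0$. In this case (7.1) with $y=x_{k^*}$ shows that the sequence is constant from $k^*$ on. ■

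**Theorem 7.2.** *Let $1\le\bar\lambda<2$ and $0<\tau\le1$. There is a number $n$ such that the vector $u=u_n/\|u_n\|$ has the following properties for all parameters $\lambda_k\in[0,\bar\lambda]$.*

1) *For the system (1.3), with $f_1=f$ and $f_2=\|B\cdot\|^2$, we have $M=\{0\}$. Every sequence of Method 4.1 with $x_0=u$ satisfies $\|x_k\|\ge1/2$ for all $k$.*

2) *In $H=\ell^2\oplus\ell^2$ let*
$$M_1=\{(x,0):\|x-Sx\|\le(c,x)\},\qquad M_2=\{(x,Bx):x\in\ell^2\}.$$
*Then $M_1\cap M_2=\{0\}$. Every sequence of Method 5.1 with remotest set control and $x_0=(u,0)$ satisfies $\|x_k\|\ge1/2$ for all $k$. In particular, this holds for the alternating projections onto $M_2$ and $M_1$.*

*If $\inf_k\lambda_k>0$, all these sequences converge weakly to $0$.*

**Proof.** In both cases the solution set is $\{0\}$, since $B$ is injective.

1) We apply Lemma 7.1 with $\varepsilon=\sqrt b$. On $K_n$ we have $\varepsilon(y)=\|By\|$, which gives (C1). If $\varepsilon(x)\le1$, then $\max(f^+(x),\|Bx\|)\le\varepsilon(x)$, so Lemma 6.1b) gives (C2). By Lemma 4.2a), condition (7.1) holds with $\vartheta^2=\tau(1-\bar\lambda/2)$.

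2) The method is Method 4.1 with $\tau=1$ for the functionals $\rho(\cdot,M_1)$ and $\rho(\cdot,M_2)$. Let $\varepsilon$ be their maximum. Then (7.1) holds with $\vartheta=1-\bar\lambda/2$. We use the cones $K_n\times\{0\}$. Condition (C1) follows from $\rho((y,0),M_2)\le\|By\|$.

To verify (C2), let $w\in H$ and $(y,0)=P_1w$. Then $\|w-(y,0)\|\le\varepsilon(w)$ and $\rho((y,0),M_2)\le2\varepsilon(w)$. For every $v\in\ell^2$ we have

$$\|By\|\le\|y-v\|+\|Bv\|\le\sqrt2\,\|(y,0)-(v,Bv)\|.$$

Hence $\|By\|\le3\varepsilon(w)$. As $y\in K$, Lemma 6.1b) gives $\rho(y,K_n)\le39\,n\,2^n\varepsilon(w)$, and (C2) follows.

We take for $n$ the larger of the two numbers $n_0$. Since $x_0\in M_1$, remotest set control with $\lambda_k=1$ produces the alternating projections.

Finally, let $\inf_k\lambda_k>0$. Then Lemma 4.2c) gives $b(x_k)\to0$ in both cases. The functional $b$ is weakly lower semicontinuous, so $0$ is the only weak accumulation point of the bounded sequence $(x_k)$. ■

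**Remarks 7.3.**

1. Replace the cone inequality in either part of Theorem 7.2 by the paraboloid inequality $\|x-Sx\|^2\le(c,x)$. For relaxation parameters as in (A2), Theorems 4.3 and 5.2 then give strong convergence from every starting point.

2. By Example 2.2.3, the same is true if the vertex of the cone is only rounded off, that is, for
$$\sqrt{\delta^2+\|x-Sx\|^2}-\delta\le(c,x)$$
with any $\delta>0$. The cone functional $f$ itself is not reflection-bounded at $0$: it vanishes on the boundary rays of $K$ and is positive on their reflections.

3. The strong convergence in the first remark cannot be obtained from zero-normality on the whole space. By (6.1) we have $\|u_n\|\ge n/3$. So for $n\ge3$ the unit vectors $y_n=u_n/\|u_n\|$ satisfy the paraboloid inequality, and $\|By_n\|\le2^{-n}$. The sequence $((y_n,0))$ is Fejér-monotone relative to $M=\{0\}$. Its distances to both sets tend to $0$, while its distance to $M$ equals $1$.
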